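\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\term}[1]{\textbf{\emph{#1}}}

\title{A shorter reduction for restricted 2-matchings in subcubic graphs -- via twin vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paluch and Wasylkiewicz showed that a maximum weight $2$-matching without triangles, without squares, or without both can be found in an $n$-vertex subcubic graph in time $O(n^2\log n)$, provided that the weights are nonnegative and vertex-induced on the forbidden squares. We give a simpler proof of this theorem. One argument covers all three variants, and indeed any prescribed set of forbidden triangles and squares. It uses a single gadget, which duplicates the two endpoints of a lightest edge of a cycle. Every new edge is a copy of an old one and keeps its weight. What is left to solve is an edge cover problem, and hence one ordinary matching problem. Gadgets are allowed to overlap, so a triangle lying on the vertices of a square needs no construction of its own.
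\end{abstract}

\section{Introduction}

A \emph{$2$-matching} of a simple undirected graph is a set of edges that forms vertex-disjoint paths and cycles. Forbidding short cycles brings a $2$-matching closer to a Hamiltonian cycle and makes it harder to optimize. The shortest cycles one can forbid are \emph{triangles} and \emph{squares}, of length three and four. Hartvigsen~\cite{Hartvigsen} showed how to find a largest triangle-free $2$-matching in polynomial time. Papadimitriou (see~\cite{CP}) showed that the problem is NP-hard once all cycles of length at most five are forbidden.

This paper is about the weighted problem in \emph{subcubic} graphs, whose degrees are at most three. Even there, forbidding squares is NP-hard for general weights~\cite{BK}. One therefore assumes that the weights are \emph{vertex-induced} on each forbidden square. This means that its vertices can be given real \emph{potentials} so that each of its four edges weighs the sum of the potentials of its endpoints. We prove the following.

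\begin{theorem}\label{thm:main}
Let $G=(V,E)$ be a simple subcubic graph on $n$ vertices, let $\mathcal C$ be any set of triangles and squares of $G$, and let $w:E\to\mathbb R_{\ge0}$ be vertex-induced on every square in $\mathcal C$. A maximum weight $2$-matching containing no cycle of $\mathcal C$ can be found in time $O(n)$ plus one computation of a maximum weight matching in a graph with $O(n)$ vertices and edges. The total time is $O(n^2\log n)$, and $O(n^{3/2})$ if all weights equal $1$.
\end{theorem}

Taking for $\mathcal C$ all triangles, all squares, or all of both gives the results of Paluch and Wasylkiewicz~\cite{PW21} on the weighted \emph{triangle-free}, \emph{square-free} and \emph{$C_4$-free} $2$-matching problems, with the same running times.

\emph{Earlier proofs.} For subcubic graphs, the weighted triangle-free problem was solved by Hartvigsen and Li~\cite{HL13} with a primal-dual method and by Kobayashi~\cite{K10} with jump systems. B\'erczi and Kobayashi~\cite{BK} used jump systems for the square-free problem with vertex-induced weights. The much simpler proof in~\cite{PW21} is a reduction to $b$-matching with three gadgets. Two of them, for a triangle and for a square, have ten new vertices each and cut the edges into half-edges weighted by potentials. Each needs a case analysis to reassemble half-edges into edges. The third is for a \emph{double triangle}, that is, a square with a diagonal.

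Later, Paluch and Wasylkiewicz~\cite{PW24} treated $t$-matchings without $K_{t+1}$ and $K_{t,t}$ in graphs of maximum degree $t+1$, for $t\ge3$. They compute the complement of the $t$-matching, which allows smaller gadgets. There is one gadget for $K_{t+1}$ and one for $K_{t,t}$, both with potentials and exact degree constraints. A classification of the possible overlaps shows that the subgraphs receiving gadgets are vertex-disjoint. The case $t=2$, in which double triangles appear, is not covered there.

\emph{The present proof.} From~\cite{PW24} we take the idea of working with the complement and letting a gadget select one edge of a forbidden subgraph. From~\cite{PW21} we take the plan of giving gadgets only to certain \emph{problematic} cycles, and the two local exchanges that remove the other cycles afterwards (Claim~\ref{cl:exchange}). The simplification comes from two further observations.

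First, an edge of a cycle can be selected by adding \emph{twins} of the two endpoints of its lightest edge and asking only that the twins be covered. For a square, the resulting graph is the $K_{t,t}$ gadget of~\cite{PW24} with $t=2$, differently weighted. Once it is viewed as a duplication, it works for a triangle as well. It needs no potentials and no upper bounds on degrees, and its analysis is a table with four rows.

Second, the cycles receiving gadgets need not be disjoint. It is enough that the complement of a solution contains \emph{distinct representatives} for them. A double triangle then simply gets the common gadget twice. As a result, one definition of a problematic cycle serves all variants, and one pair of correspondence theorems replaces the three pairs in~\cite{PW21}.

\medskip
\noindent\textbf{Related work.} In unweighted subcubic graphs, Hartvigsen and Li~\cite{HL11} solved the $C_4$-free problem in time $O(n^{3/2})$, and B\'erczi and V\'egh~\cite{BV} handled a prescribed set of forbidden triangles and squares. For arbitrary degrees and edge-disjoint forbidden cycles, Kobayashi~\cite{K22} solved the weighted problem for triangles, and Iwamasa, Kobayashi and Takazawa~\cite{IKT} solved the unweighted problem for triangles and squares. M\"omke~\cite{Moemke} has recently announced a polynomial algorithm, based on linear programming, for the weighted triangle-free problem in all graphs. We use none of these results.

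\section{Preliminaries}

Throughout, $G$, $w$ and $\mathcal C$ are as in Theorem~\ref{thm:main}. The members of $\mathcal C$ are \term{forbidden}, and a $2$-matching is \term{restricted} if it contains no forbidden cycle. A \term{short} cycle is a triangle or a square. We write $(u,v)$ for an undirected edge. For a cycle $C$ we write $V(C)$ and $E(C)$ for its vertex and edge sets, and $w(C)$ for the total weight of $E(C)$. Diagonals are not edges of $C$. The assumption on potentials is used only through the equality
\begin{equation}\label{eq:square}
w(a,b)+w(c,d)=w(b,c)+w(d,a)\qquad\text{for every forbidden square }(a,b,c,d).
\end{equation}

A copy of $K_4$ in a subcubic graph is a whole component, and we solve it by exhaustive search in constant time. From now on $G$ contains no $K_4$.

An edge set \term{covers} the endpoints of its edges. It is a \term{$T$-cover} if it covers every vertex of a set $T$. Since $G$ is subcubic, $M\subseteq E$ is a $2$-matching if and only if $E\setminus M$ covers all vertices of degree three. Note also that a cycle contained in a $2$-matching is one of its components.

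The only external result we need concerns ordinary matchings.

\begin{theorem}[\cite{Gabow,MV}]\label{thm:matching}
In a graph with $O(n)$ vertices and edges, a maximum weight matching can be found in time $O(n^2\log n)$ and a maximum size matching in time $O(n^{3/2})$.
\end{theorem}

Reducing edge covers to matchings is classical (see~\cite[Chapter~19]{Schrijver}). We include the argument for completeness.

\begin{claim}\label{cl:cover}
Let $H$ be a graph with nonnegative edge weights $w'$ and let $T$ be a set of non-isolated vertices of $H$. A minimum weight $T$-cover can be found in linear time plus one computation of a maximum weight matching in a subgraph of $H$. If all weights equal $1$, a maximum size matching suffices.
\end{claim}
\begin{proof}
For $v\in T$ let $\mu(v)$ be the least weight of an edge at $v$, and for $v\notin T$ let $\mu(v)=0$. For a matching $K$ put
\[
c(K)=w'(K)+\sum_{v\text{ not covered by }K}\mu(v)
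=\sum_v\mu(v)-\sum_{(u,v)\in K}\bigl(\mu(u)+\mu(v)-w'(u,v)\bigr).
\]
Adding to $K$ a lightest edge at each uncovered vertex of $T$ gives a $T$-cover of weight at most $c(K)$. Conversely, let $F$ be a $T$-cover and $K$ an inclusion-maximal matching in $F$. Each vertex of $T$ missed by $K$ lies on an edge of $F\setminus K$, and no edge of $F$ joins two such vertices. Hence $w'(F)\ge c(K)$.

It is therefore enough to minimize $c(K)$, that is, to find a maximum weight matching for the weights $\mu(u)+\mu(v)-w'(u,v)$. Edges on which this number is not positive can be discarded. If $w'\equiv1$, it equals $1$ on all remaining edges.
\end{proof}

\section{Outline of the Algorithm}

The algorithm looks for the edges to be left out of the $2$-matching. Problematic cycles, gadgets and the set $T$ are defined in Section~\ref{sec:main}.

\begin{algorithm}[H]
\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=4em]
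\item Attach a gadget to every problematic cycle of $G$. This gives a graph $G'$ with weights $w'$ and a vertex set $T$.
\item Find a minimum weight $T$-cover $F'$ of $G'$.
\item Trade the gadget edges of $F'$ for edges of $G$, obtaining $F\subseteq E$. Put $M=E\setminus F$.
\item Break each forbidden cycle left in $M$ by a local exchange, and return $M$.
\end{enumerate}
\caption{A maximum weight restricted $2$-matching via twin vertices.}
\label{alg:main}
\end{algorithm}

\begin{claim}\label{cl:time}
Algorithm~\ref{alg:main} meets the time bounds of Theorem~\ref{thm:main}.
\end{claim}
\begin{proof}
An edge of $G$ lies on at most two triangles and four squares. So there are $O(n)$ forbidden cycles, and each shares an edge with $O(1)$ others. Whether a cycle is problematic depends only on these others, and a gadget has constant size. Thus Step~1 takes time $O(n)$ and $G'$ has size $O(n)$. Steps~3 and~4 take time $O(n)$ by Theorem~\ref{thm:back}. Every edge weight of $G'$ is an edge weight of $G$, so $w'$ is nonnegative, and $w'\equiv1$ if $w\equiv1$. Claim~\ref{cl:cover} and Theorem~\ref{thm:matching} now give the bounds for Step~2.
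\end{proof}

\section{Restricted $2$-matchings in subcubic graphs}\label{sec:main}

We order the forbidden cycles linearly. Squares precede triangles, heavier cycles precede lighter ones of the same length, and ties are broken by a fixed numbering. Two cycles \term{cross} if they share an edge and each has a vertex that is not on the other.

\begin{definition}
A forbidden cycle is \term{unproblematic} if it crosses a forbidden cycle that precedes it. All other forbidden cycles are \term{problematic}.
\end{definition}

Unproblematic cycles can be removed at no cost.

\begin{claim}\label{cl:exchange}
Let $M$ be a $2$-matching containing an unproblematic cycle $C$. In constant time we can change $M$ into a $2$-matching $N$ with $w(N)\ge w(M)$ such that every short cycle of $N$ is a cycle of $M$ other than $C$.
\end{claim}
\begin{proof}
Let $D$ be a forbidden cycle that precedes and crosses $C$. It has one or two vertices outside $C$. Since $C$ is a component of $M$, no edge leaving $V(C)$ belongs to $M$.
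\begin{enumerate}
\item \emph{$D$ has two vertices $x,y$ outside $C$.} Then $D$ is a square $(u,v,y,x)$ with $(u,v)\in E(C)$. Put
\[
N=\bigl(M\setminus\{(u,v),(x,y)\}\bigr)\cup\{(u,x),(v,y)\}.
\]
By~\eqref{eq:square} and $w(x,y)\ge0$ we have $w(N)\ge w(M)$, whether or not $(x,y)\in M$. Only the degrees of $x$ and $y$ can grow, and they stay at most two because $(x,y)\notin N$. The component of $N$ containing the new edges includes $V(C)\cup\{x,y\}$, so it is not a short cycle.

\item \emph{$D$ has exactly one vertex $x$ outside $C$.} The cycle $C$ has a vertex $z$ outside $D$ and is not longer than $D$. So the two have equal length, and $w(C)\le w(D)$. Let $u,v$ be the neighbours of $x$ on $D$. Every edge at $u$ or $v$ other than $(u,x)$ and $(v,x)$ belongs to $C$. Hence the path $D-x$, which has at most two edges, equals $C-z$. It follows that
\[
w(u,z)+w(v,z)\le w(u,x)+w(v,x),
\]
and by symmetry we may assume $w(u,z)\le w(u,x)$. Put
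\[
N=\bigl(M\setminus\{(u,z)\}\bigr)\cup\{(u,x)\}.
\]
Then $w(N)\ge w(M)$. Only the degree of $x$ grows, and it stays at most two because $(v,x)\notin N$. The component of $N$ containing the new edge includes $z$, which now has degree one, so it is not a cycle.
\end{enumerate}
In both cases $N$ lacks an edge of $C$, and no short cycle of $N$ uses a new edge.
\end{proof}

Problematic cycles may overlap, but they have distinct representatives.

\begin{claim}\label{cl:sdr}
Let $M$ be a restricted $2$-matching. We can choose an edge $e_C\in E(C)\setminus M$ for each problematic cycle $C$ so that the chosen edges are pairwise different.
\end{claim}
\begin{proof}
Two problematic cycles never cross, so if they share an edge, their vertex sets are nested. As $G$ has no $K_4$, different short cycles have different vertex sets. Hence problematic cycles of equal length are edge-disjoint, and an edge can be shared only by a triangle $t$ and a square $s$ with $V(t)\subset V(s)$. No cycle is in two such pairs. Indeed, two triangles within $V(s)$ would share an edge. So would two squares through $V(t)$, since each uses two of the three edges of $t$.

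The sets $E(C)\setminus M$ are nonempty, so it remains to treat one pair $t=(a,c,d)$, $s=(a,c,b,d)$. Different edges can be chosen unless $E(t)\setminus M$ and $E(s)\setminus M$ consist of the same single edge, say $(a,c)$. But then $M$ contains $(d,a)$, $(d,b)$ and $(d,c)$, which is impossible.
\end{proof}

We now describe the \term{gadget} for a problematic cycle $C$ (Figure~\ref{fig:gadget}). Let $(p,q)$ be a lightest edge of $C$ and put $\lambda_C=w(p,q)$. Let $a$ be the other neighbour of $p$ on $C$ and $b$ the other neighbour of $q$ on $C$. Thus $a=b$ if $C$ is a triangle. We add two new vertices $p^*$ and $q^*$, the \term{twins} of $p$ and $q$, and four edges
\[
(p^*,q),\ (p^*,a),\ (q^*,p),\ (q^*,b),\quad\text{copies of}\quad(p,q),\ (p,a),\ (q,p),\ (q,b),
\]
respectively. Nothing is removed from $G$.

Let $G'$ be $G$ together with the gadgets of all problematic cycles, each gadget having its own two twins. The weight function $w'$ agrees with $w$ on $E$ and gives each copy the weight of its original. Let $T$ consist of all twins and all vertices that have degree three in $G$. Let $\Lambda$ be the sum of $\lambda_C$ over all problematic cycles $C$.

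\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=1.15,
 old/.style={circle,fill=black,inner sep=1.8pt},
 twin/.style={circle,draw,fill=white,inner sep=1.8pt},
 wt/.style={midway,red,font=\small}]
\begin{scope}
\node[old,label=below:$p$] (p) at (-1,0) {};
\node[old,label=below:$q$] (q) at (1,0) {};
\node[old,label={above:$a=b$}] (a) at (0,2) {};
\node[twin,label=right:$p^*$] (ps) at (1.9,1.6) {};
\node[twin,label=left:$q^*$] (qs) at (-1.9,1.6) {};
\draw[thick] (p)--(q) node[wt,below]{$\lambda_C$};
\draw[thick] (p)--(a) node[wt,left]{$\alpha$};
\draw[thick] (q)--(a) node[wt,right]{$\beta$};
\draw[dashed] (ps)--(q) node[wt,right]{$\lambda_C$};
\draw[dashed] (ps)--(a) node[wt,above]{$\alpha$};
\draw[dashed] (qs)--(p) node[wt,left]{$\lambda_C$};
\draw[dashed] (qs)--(a) node[wt,above]{$\beta$};
\end{scope}
\begin{scope}[xshift=5cm]
\node[old,label=left:$p$] (p2) at (-1,0) {};
\node[old,label=below right:$q$] (q2) at (1,0) {};
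\node[old,label=above:$a$] (a2) at (-1,2) {};
\node[old,label=above:$b$] (b2) at (1,2) {};
\node[twin,label=right:$p^*$] (ps2) at (0,1) {};
\node[twin,label=right:$q^*$] (qs2) at (2.2,-1) {};
\draw[thick] (p2)--(q2) node[wt,pos=0.3,above]{$\lambda_C$};
\draw[thick] (p2)--(a2) node[wt,left]{$\alpha$};
\draw[thick] (q2)--(b2) node[wt,pos=0.75,left]{$\beta$};
\draw[thick] (a2)--(b2) node[wt,above]{$\alpha+\beta-\lambda_C$};
\draw[dashed] (ps2)--(q2) node[wt,left]{$\lambda_C$};
\draw[dashed] (ps2)--(a2) node[wt,right]{$\alpha$};
\draw[dashed] (qs2)--(p2) node[wt,below]{$\lambda_C$};
\draw[dashed] (qs2)--(b2) node[wt,right]{$\beta$};
\end{scope}
\end{tikzpicture}
\caption{The gadget (dashed) on a triangle and on a square, with $\alpha=w(p,a)$ and $\beta=w(q,b)$.}
\label{fig:gadget}
\end{figure}

A \term{selection} for $C$ is a pair of edges of its gadget, one at $p^*$ and one at $q^*$. Every $T$-cover contains a selection for $C$. The idea of the gadget is that a selection acts like one edge of $C$ bought at the fixed surcharge $\lambda_C$.

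\begin{claim}\label{cl:gadget}
Let $C$ be a problematic cycle.
\begin{enumerate}[label=(\roman*)]
\item For every $e\in E(C)$ some selection $S$ for $C$ covers both endpoints of $e$ and has $w'(S)=w(e)+\lambda_C$.
\item For every selection $S$ for $C$ some $e\in E(C)$ covers all vertices of $G$ covered by $S$ and has $w(e)\le w'(S)-\lambda_C$.
\end{enumerate}
\end{claim}
\begin{proof}
There are four selections:
\[
\begin{array}{c|c|c}
S & \text{covered vertices of }G & w'(S)-\lambda_C\\ \hline
(p^*,q),\ (q^*,p) & p,\ q & w(p,q)\\
(p^*,a),\ (q^*,p) & p,\ a & w(p,a)\\
(p^*,q),\ (q^*,b) & q,\ b & w(q,b)\\
(p^*,a),\ (q^*,b) & a,\ b & w(p,a)+w(q,b)-w(p,q)
\end{array}
\]
If $C$ is a square, the last entry equals $w(a,b)$ by~\eqref{eq:square}, so the four rows match its four edges. If $C$ is a triangle, the first three rows match its three edges. The last selection then covers only the vertex $a=b$ of $G$, and $e=(p,a)$ satisfies~(ii) because $w(q,b)\ge w(p,q)$.
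\end{proof}

The next two theorems pass from restricted $2$-matchings of $G$ to $T$-covers of $G'$ and back.

\begin{theorem}\label{thm:forth}
For every restricted $2$-matching $M$ of $G$ there is a $T$-cover $F'$ of $G'$ with $w'(F')=w(E)+\Lambda-w(M)$.
\end{theorem}
\begin{proof}
The set $E\setminus M$ covers all vertices of degree three and contains the pairwise different edges $e_C$ of Claim~\ref{cl:sdr}. Replace each $e_C$ by the selection for $C$ given by Claim~\ref{cl:gadget}(i). No vertex becomes uncovered, all twins become covered, and the weight grows by exactly $\Lambda$.
\end{proof}

\begin{theorem}\label{thm:back}
From any $T$-cover $F'$ of $G'$ we can compute in time $O(n)$ a restricted $2$-matching $M$ of $G$ with $w(M)\ge w(E)+\Lambda-w'(F')$.
\end{theorem}
\begin{proof}
For each problematic cycle $C$, take one selection for $C$ contained in $F'$ and replace it by the edge of $C$ given by Claim~\ref{cl:gadget}(ii). Replace every other gadget edge of $F'$ by its original. Discard repeated edges and call the result $F$. As weights are nonnegative, $w(F)\le w'(F')-\Lambda$. The set $F$ covers every vertex of $G$ covered by $F'$ and contains an edge of every problematic cycle. Hence $M=E\setminus F$ is a $2$-matching that satisfies the weight bound and contains no problematic cycle.

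Now go once through the unproblematic cycles, and apply Claim~\ref{cl:exchange} to each one contained in the current $M$. The weight does not decrease and no short cycle is ever created, so at the end $M$ is restricted. Each edge and each forbidden cycle is handled in constant time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M^*$ be a maximum weight restricted $2$-matching and $F'$ the cover found in Step~2. Steps~3 and~4 are the procedure of Theorem~\ref{thm:back}, so the output $M$ is a restricted $2$-matching with
\[
w(M)\ \ge\ w(E)+\Lambda-w'(F')\ \ge\ w(M^*).
\]
The second inequality follows from Theorem~\ref{thm:forth} and the minimality of $F'$. Claim~\ref{cl:time} gives the running time.
\end{proof}

\end{document}
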